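# Thin facets: why sparse regularization is exponentially unstable in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regularization is the usual benchmark of stability against which neural networks for inverse problems are judged. Its guarantees, however, control the Lipschitz constant only at measurements of sparse vectors. We determine the global Lipschitz constant, on the exponential scale, for $m\times N$ Gaussian matrices with $N/m\to\alpha>1$. It equals $e^{(\rho(\alpha)+o(1))m}$ with an explicit $\rho(\alpha)>0$, which is about $2.07^m$ at 25% sampling. The rate is the same for basis pursuit, the LASSO and quadratically constrained basis pursuit, whatever the value of their parameters, and it has a phase transition at $m/N\approx0.87$. The cause is the one known to destabilize trained networks: the decoder exactly recovers two distant vectors whose measurements almost coincide. Along the way we find the typical number of facets of a symmetric Gaussian polytope. We also prove a polynomial lower bound for every matrix that permits sparse recovery.

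**Keywords:** stability, inverse problems, sparse regularization, kernel awareness, random polytopes

**Mathematics Subject Classification (2020):** 94A12, 65J22, 52A22, 60B20

## 1 Introduction

Learned reconstruction methods can react violently to small changes in their input. Gottschling, Antun, Adcock & Hansen [11] trace this to a lack of *kernel awareness*. A method for solving $y=Ax$ is necessarily unstable if it recovers two vectors $x,x'$ for which $\|A(x-x')\|\ll\|x-x'\|$. They call this the *cardinal sin*. They contrast deep learning with $\ell^1$-minimization, for which the robust Null Space Property (rNSP) keeps sparse vectors away from the kernel.

### 1.1 Stability on and off the model set

The comparison in [11] uses the local constant
$$L^\varepsilon(\Phi,y)=\sup_{0<\|e\|\le\varepsilon}\frac{\|\Phi(y+e)-\Phi(y)\|}{\|e\|}.$$
Theorems 6.3 and 6.5 of [11] bound it for an $\ell^1$-decoder $\Phi$ when $y$ is the measurement of an exactly sparse vector. Such $y$ form a null set. Moreover, $\ell^1$-minimization exactly recovers many vectors that are not sparse, and the rNSP does not keep their differences away from the kernel. We therefore study
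$$\operatorname{Lip}(\Phi)=\sup_y L^\varepsilon(\Phi,y),$$
which is the global Lipschitz constant and does not depend on $\varepsilon$.

### 1.2 Contributions

Our main question is the following.

*I. Does sparse regularization itself commit the cardinal sin, and how badly?*

For Gaussian matrices, which satisfy the rNSP of optimal order, we find:

- (i) **It does, exponentially.** Basis pursuit exactly recovers two vectors at distance one whose measurements differ by $e^{-(\rho+o(1))m}$. We compute $\rho$, and no pair is worse.
- (ii) **The size of the parameter is irrelevant.** The same rate holds for the LASSO with any $\lambda$, for any fixed noise level, and for the adaptive noise level used in [11, (6.2)].
- (iii) **There is a phase transition.** For $m/N$ below about $0.87$, the Lipschitz constant is, on the exponential scale, the square root of the number of linear pieces of basis pursuit. Above this value, the decoder is as unstable as the worst square submatrix of $A$.

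*II. Can a better matrix remove the phenomenon?*

- (iv) **Not entirely.** If the columns have norm at most one and all $s$-sparse vectors are recovered, then basis pursuit has Lipschitz constant at least $\sqrt s$. For Fourier sampling with a large fully sampled centre, it is again exponentially large.

### 1.3 Related work

Berk, Brugiapaglia & Hoheisel [1] give local Lipschitz bounds for the LASSO in terms of the active columns. Meng, Wu & Yang [15] prove that the solution maps are globally Lipschitz. Del Aguila Pla, Neumayer & Unser [5] note that the constant is hard to estimate. Wojtaszczyk [22] proves stability of Gaussian basis pursuit around sparse vectors, and sensitivity of $\ell^1$-methods is observed experimentally in [3]. To our knowledge, the growth of the global constant has not been determined before.

The closest results concern random matrices. Rademacher & Shu [19] show that a Gaussian matrix has an exponentially ill-conditioned square submatrix, and Shmalo [21] finds the exact rate. This gives no lower bound for a decoder, which inverts only the submatrices that span *facets* of a polytope. For large $\alpha$ these are an exponentially small fraction of all submatrices. It is also shown in [19] that, with constant probability, some vertex of a Gaussian polytope is exponentially close to the hyperplane of a facet not containing it. That does not make any facet ill-conditioned. From [19, 21] we take the idea of exposing one column last.

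The link between $\ell^1$-minimization and polytopes is classical [6, 20]. The expected number of facets is known: see Lonke [13] for the symmetric case, and Leroux & Rademacher [12] for the non-symmetric case in proportional dimension. For the latter, an exponential lower bound holding with high probability appears in [19]. We need the exact rate with high probability. To obtain it we combine a second moment bound with concentration of measure, a strategy due to Frieze [10].

### 1.4 Summary and outlook

Kernel awareness on the model set does not prevent the cardinal sin elsewhere. Our results are worst-case statements. They do not say that typical inputs suffer exponential amplification, or that the bad inputs are easy to find. The exact rate is proved for real Gaussian matrices only. For the Fourier–Haar and Walsh–Haar matrices of [11] we obtain just the polynomial bound (iv), for the equality-constrained decoder.

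### 1.5 Outline

The decoders are introduced in §2. We state the Gaussian results in §3 and treat other matrices in §4. All proofs are collected in §5.

## 2 Sparse regularization overview

We write $\|\cdot\|$ for the Euclidean and operator norms, $s_{\min}$ for the least singular value, and $\Sigma_s$ for the set of $s$-sparse vectors. Let $A\in\mathbb R^{m\times N}$, $m<N$, have columns $a_j$. We consider
$$\begin{aligned}
\Phi_0(y)&=\operatorname{argmin}\{\|z\|_1: Az=y\},\\
\Phi_\lambda(y)&=\operatorname{argmin}\{\tfrac12\|Az-y\|^2+\lambda\|z\|_1\},\qquad\lambda>0,\\
\Phi^\eta(y)&=\operatorname{argmin}\{\|z\|_1:\|Az-y\|\le\eta(y)\}.
\end{aligned}$$

**Definition 2.1 (Admissible noise level).** A function $\eta:\mathbb R^m\to[0,\infty)$, possibly depending on $A$, is *admissible* if it is 1-Lipschitz and $\limsup_{t\to\infty}\eta(tu)/t<1$ for every unit vector $u$.

Constants are admissible. So is the choice $\eta(y)=\operatorname{dist}(y,A\Sigma_s)$ of [11], when $A$ has full rank and $s\ge1$.

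Let $P=\operatorname{conv}\{\pm a_j\}$. A *signed set* is a vector $\sigma\in\{0,\pm1\}^N$. Its *points* are the $\sigma_ja_j$ with $j\in\operatorname{supp}\sigma$, and $A_\sigma$ is the matrix with these columns.

We say that $A$ is in *general position* if any $m$ columns are independent and no hyperplane missing the origin contains $m+1$ of the $\pm a_j$. Gaussian matrices have this property almost surely. The facets of $P$ are then simplices, which we identify with signed sets of size $m$. We denote their number by $f(A)$ and put
$$\Lambda(A)=\max_{\sigma\text{ a facet}}\|A_\sigma^{-1}\|.$$
In general position all three decoders are single-valued, $\Phi_0$ is linear on the cone over each facet, and $\operatorname{Lip}(\Phi_0)=\Lambda(A)$ (Lemma 5.1).

## 3 Overperformance: why $\ell^1$-minimization is exponentially unstable

In this section $A$ has independent $\mathcal N(0,1/m)$ entries, $m\to\infty$ and $N/m\to\alpha\in(1,\infty)$. We write *whp* for "with probability tending to one".

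### 3.1 The exact rate

Let $\varphi$ be the standard normal density and $q(x)=2\int_0^x\varphi$ for $x\in\mathbb R$. Define
$$\beta=\alpha\log\alpha-(\alpha-1)\log(\alpha-1),\qquad
\mu=\max_{h>0}\Big\{\log2+(\alpha-1)\log q(h)-\frac{h^2}2\Big\},$$
$$\psi=\beta+\mu,\qquad \rho=\min\{\beta,\psi/2\}.$$
We shall see that $\psi\ge\log2$, so $\rho>0$.

**Theorem 3.1 (The Lipschitz constant of sparse regularization).** *For every $\varepsilon>0$, whp,*
$$e^{(\rho-\varepsilon)m}\le\operatorname{Lip}(\Phi)\le e^{(\rho+\varepsilon)m}$$
*holds simultaneously for $\Phi=\Phi_0$, for $\Phi=\Phi_\lambda$ with every $\lambda>0$, and for $\Phi=\Phi^\eta$ with every admissible $\eta$.*

As $\alpha$ grows, $\beta$ increases from $0$ to $\infty$ and $\mu$ decreases from $\log 2$. Hence $\beta=\mu$ at a unique $\alpha_c$, numerically $\alpha_c\approx1.148$. We have $\rho=\beta$ below $\alpha_c$ and $\rho=\psi/2$ above it.

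| $m/N$ | $e^\beta$ (worst submatrix [21]) | $e^\psi$ (number of facets) | $e^\rho$ (Lipschitz constant) |
|---|---|---|---|
| 0.90 | 1.44 | 2.34 | 1.44 |
| 0.50 | 4.00 | 3.37 | 1.84 |
| 0.25 | 9.48 | 4.27 | 2.07 |
| 0.10 | 25.8 | 5.27 | 2.30 |

*Table 1: Approximate growth factors per measurement.*

**Corollary 3.2 (Basis pursuit commits the cardinal sin).** *For every $\varepsilon>0$, whp there are $x,x'\in\mathbb R^N$ with disjoint supports such that the following hold.*

- (i) *(Exact recovery across the kernel).* $\Phi_0(Ax)=x$, $\ \Phi_0(Ax')=x'$, $\ \|x-x'\|=1$ *and* $\|A(x-x')\|\le e^{-(\rho-\varepsilon)m}$.
- (ii) *(Instability next to the model set). For each $1\le s\le m$ there is a unit vector $x_0$ with exactly $s$ nonzero entries such that $x_0+tx$ and $x_0+tx'$ are exactly recovered for all $t>0$.*
- (iii) *(Imitators inherit the instability). Any map $\Psi$, for instance a neural network, with $\|\Psi(Az)-\Phi_0(Az)\|\le1/4$ for all $\|z\|\le1$ satisfies $\operatorname{Lip}(\Psi)\ge\frac12e^{(\rho-\varepsilon)m}$.*

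**Remark 3.3 (The problem itself is stable).** The vector $x-x'$ is not sparse, so there is no conflict with compressed sensing. For $s$ a small multiple of $m$, the inverse of $A$ on $A\Sigma_s$ is $O(1)$-Lipschitz. Kirszbraun's theorem extends it to $\mathbb R^m$ with the same constant (cf. [2]). The instability thus comes from what $\ell^1$-minimization recovers in addition to $\Sigma_s$.

**Remark 3.4 (Where the two rates come from).** Heuristically, a facet with least singular value $t$ must pass two tests. Its columns must be nearly dependent, which has probability about $t$ for each of $e^{\beta m}$ supports. Also, since facets stay away from the origin, its points must be nearly *affinely* dependent. This has probability about $t^2$ for each of $e^{\psi m}$ facets. The main work is to prove that there is no third obstruction.

### 3.2 How many linear pieces does basis pursuit have?

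The proof needs to know that the expected number of facets is also the typical number.

**Theorem 3.5 (Number of facets).** *We have $m^{-1}\log f(A)\to\psi$ in probability.*

By [20, Thm. 2.1], $f(A)$ is also the number of signed models of size $m$ that the LASSO can select.

## 4 Beyond Gaussian measurements

Here the solution need not be unique. As in [11], we use the Hausdorff distance between solution sets.

**Theorem 4.1 (Sparse recovery forces instability).** *Let $\mathbb K=\mathbb R$ or $\mathbb C$, and let $A\in\mathbb K^{m\times N}$ with $m<N$. Let $\Phi(y)$ be the set of minimizers of a positively weighted $\ell^1$-norm subject to $Az=y$. If $\Phi(Ax)=\{x\}$ for all $x\in\Sigma_s$, where $s\ge1$, then*
$$\operatorname{Lip}(\Phi)\ge\sqrt s\,/\max_j\|a_j\|.$$

For sparsity in levels, the theorem applies with $s=\min_l s_l$. In this generality it is sharp up to a constant. Indeed, let $A$ be real with orthonormal rows, $N=2s+1$ and kernel spanned by $\mathbf 1$. Then $\Phi(Ax)=x-\operatorname{median}(x)\mathbf 1$ and $\operatorname{Lip}(\Phi)\le\sqrt{2s+1}$.

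Exponential instability also occurs with Fourier measurements. The next statement combines two known devices: recovery of nonnegative vectors [7], and the finite-difference examples used in super-resolution [17].

**Proposition 4.2 (Fully sampled centre).** *Let $K\ge4$, $N\ge9K$ and $\Omega=\{-K,\dots,K\}\cup\Omega'\subset\mathbb Z_N$, where $|\Omega'|\le K/8$. Let $A=|\Omega|^{-1/2}(e^{-2\pi i\omega k/N})_{\omega\in\Omega,\,0\le k<N}$. Then complex basis pursuit has Lipschitz constant at least $(N/9K)^{K/2}$.*

If $\Omega'$ is random of size $\lfloor K/8\rfloor\gtrsim s\log^4N$, this matrix also has the rNSP of order $s$ with high probability. The rows in $\Omega'$ already have it [9, Chs. 6 and 12], and adding rows preserves it.

## 5 Proofs of the main results

We first reduce the problem to facets, then count the facets, and finally show that one of them is thin.

### 5.1 From decoders to facets

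**Lemma 5.1.** *Let $A$ be in general position. Suppose that $P$ contains the ball of radius $r$ about $0$ and that $\|a_j\|\le R_0$ for all $j$. Write $\Lambda=\Lambda(A)$. Then the decoders of §2 are single-valued, and:*

- (i) $\operatorname{Lip}(\Phi_0)=\operatorname{Lip}(\Phi_\lambda)=\Lambda$ *for all $\lambda>0$.*
- (ii) *If $\Lambda\ge2/r$ and $\eta$ is admissible, then* $\dfrac{r^2}{8R_0^2}\Lambda\le\operatorname{Lip}(\Phi^\eta)\le\Big(1+\dfrac{2R_0}r\Big)\Lambda$.

*Proof.* Let $\sigma$ be a facet, with outer unit normal $u$ and at distance $h\ge r$ from the origin. Then
$$h\|z\|_1\ge\langle u,Az\rangle,\tag{5.1}$$
with equality exactly when $z$ *conforms* to $\sigma$, meaning $z_j=\sigma_j|z_j|$ for all $j$. Hence all conforming vectors are uniquely recovered. On the cone over $\sigma$, the map $\Phi_0$ equals $A_\sigma^{-1}$ up to signs and padding by zeros. These closed cones cover $\mathbb R^m$, so $\operatorname{Lip}(\Phi_0)=\Lambda$.

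A LASSO minimizer $z$ satisfies $z=\Phi_0(Az)$. The map $y\mapsto Az$ is the proximal map of $\lambda$ times the gauge of $P$, so it is single-valued and 1-Lipschitz. Conversely, the optimality conditions give $\Phi_\lambda(y_0+\lambda u/h)=\Phi_0(y_0)$ for $y_0$ in the cone over $\sigma$. This proves (i).

For (ii), let $t(y)=\min\{t\ge0:\operatorname{dist}(y,tP)\le\eta(y)\}$. Then $\Phi^\eta(y)=\Phi_0(\Pi_{t(y)P}\,y)$, where $\Pi$ denotes the nearest point map. The set $(t+2\delta/r)P$ contains the $2\delta$-neighbourhood of $tP$, so $t(\cdot)$ is $(2/r)$-Lipschitz.

The path $t\mapsto\Pi_{tP}\,y$ is continuous and piecewise affine. On each piece its derivative is the least-norm point in the affine hull of a face of $P$, which has norm at most $R_0$. Since $\Pi_{tP}$ is 1-Lipschitz in $y$, the upper bound follows.

For the lower bound, let $\sigma$ attain $\Lambda$, and let $w$ be a unit vector with $\|A_\sigma^\top w\|=1/\Lambda$. A vertex $v$ of $\sigma$ has $\langle u\pm w,v\rangle\ge r/2$. Thus
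$$1-|\langle u,w\rangle|=\tfrac12\min_\pm\|u\pm w\|^2\ge r^2/(8R_0^2).$$
By (5.1), $\Phi^\eta(y)=\Phi_0(y-\eta(y)u)$ whenever $y-\eta(y)u$ lies in the cone over $\sigma$.

Take $y_0$ in the interior of this cone. Admissibility and the intermediate value theorem give $t\ge0$ with $\eta(y_0+tu)=t$. Put $y=y_0+tu$. For small $\delta>0$, the vector $d=\Phi^\eta(y+\delta w)-\Phi^\eta(y)$ is supported in $\operatorname{supp}\sigma$ and satisfies $Ad=\delta w+cu$ with $|c|\le\delta$. Therefore
$$\|d\|/\Lambda\ge\langle w,Ad\rangle\ge\delta(1-|\langle u,w\rangle|).\qquad\square$$

### 5.2 Preliminary results on Gaussian polytopes

In §§5.2–5.5 we work with $G=\sqrt mA$, its columns $g_j$, and $P=\operatorname{conv}\{\pm g_j\}$. Constants may depend on $\alpha$.

With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt m+t$ of $\sqrt N$ [4, Thm. II.13]. Hence, for suitable constants, the event
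$$\mathcal E=\{c_0\sqrt m\le s_{\min}(G)\le\|G\|\le C_0\sqrt m\}$$
fails with exponentially small probability. The $\ell^1$-ball contains the Euclidean ball of radius $N^{-1/2}$. So on $\mathcal E$ the polytope $P$ contains a ball about $0$ of constant radius $r>0$, where we fix $r\le c_0\sqrt{m/N}$.

**A second formula for $\psi$.** The maximum defining $\mu$ is attained at the unique $h_*>0$ with $h_*q(h_*)=2(\alpha-1)\varphi(h_*)$. Put
$$Q(x)=q(x)+2\varphi(x)/h_*.$$
Since $Q'(x)=2\varphi(x)(1-x/h_*)$, the function $Q$ is maximal at $h_*$. Also $Q(h_*)=2\alpha\varphi(h_*)/h_*=\alpha q(h_*)/(\alpha-1)$. Using the first expression once and the second with exponent $\alpha-1$ gives
$$e^\psi=\sqrt{2\pi}\,h_*\,\big(\max_{\mathbb R}Q\big)^\alpha.\tag{5.2}$$
As $\max Q\ge Q(\infty)=1$ and $\max Q\ge Q(0)$, we obtain $e^\psi\ge\sqrt{2\pi}\,h_*Q(0)=2$.

**One facet.** Fix a signed set $\sigma$ with support $S$, $|S|=m$. Let $\{\langle u_\sigma,\cdot\rangle=h_\sigma\}$ be the hyperplane through its points, with $\|u_\sigma\|=1$ and $h_\sigma>0$. Set $\xi=G^\top u_\sigma$, so that $\xi_j=\sigma_jh_\sigma$ on $S$. Then $\sigma$ is a facet exactly when $|\xi_j|\le h_\sigma$ for all $j\notin S$.

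Let $D_\sigma=G_\sigma V$, where the columns of $V\in\mathbb R^{m\times(m-1)}$ form an orthonormal basis of $\mathbf 1^\perp$. The matrix $D_\sigma$ is standard Gaussian, determines $u_\sigma$ up to sign, and is independent of the centroid $G_\sigma\mathbf 1/m$. Consequently
$$D_\sigma,\qquad h_\sigma\sim|\mathcal N(0,1/m)|,\qquad \xi_j\sim\mathcal N(0,1)\ \ (j\notin S)\qquad\text{are independent.}\tag{5.3}$$
This yields Lonke's formula [13] and, by Laplace's method, its asymptotics:
$$\mathbb Ef=2^m\binom Nm\sqrt{\frac{2m}\pi}\int_0^\infty e^{-mh^2/2}q(h)^{N-m}\,dh=e^{(\psi+o(1))m}.\tag{5.4}$$

Put $\Delta_\sigma=\det(D_\sigma^\top D_\sigma)^{1/2}$, so that $|\det G_\sigma|=\sqrt m\,h_\sigma\Delta_\sigma$. The variable $\Delta_\sigma^2$ is a product of independent $\chi^2_k$ variables, $2\le k\le m$. Hence, for $p\in\mathbb N$,
$$\mathbb E\Delta_\sigma^2=m!,\qquad\mathbb E\Delta_\sigma^{2p}\le((m+2p)!)^p\le(m!)^p(m+2p)^{2p^2}.\tag{5.5}$$

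**Two facets.** Let $k_\sigma$ be the number of facets with support $S$. Call $\sigma$ *regular* if $h_\sigma\le m$ and the $N-m+1$ numbers $h_\sigma$ and $|\xi_j|$, $j\notin S$, are pairwise at least $m^{-3}$ apart.

**Lemma 5.2.** *Uniformly in $\xi$:*

- (i) $\mathbb E[k_\sigma\mid\xi]\le e^{(\psi-\rho+o(1))m}$;
- (ii) $\mathbb E[f\mid\xi]\le e^{(\psi+o(1))m}$ *on the event that $\sigma$ is a regular facet.*

*Proof. Step 1: a change of measure.* Let $\mathbb P'$ and $\mathbb E'$ refer to the matrix whose first row is $\xi^\top$ and whose other rows are standard Gaussian. Let $Y$ be $k_\sigma$ or $f$. Then $0\le Y\le3^N$, and $Y$ is invariant under orthogonal maps of $\mathbb R^m$.

Rotate $u_\sigma$ to $e_1$, and then apply an independent Haar orthogonal map of $e_1^\perp$. The first row becomes $\xi^\top$. In the remaining rows, the centroid and the columns outside $S$ are independent Gaussians with the same laws as under $\mathbb P'$. They are independent of $\xi$ and of the nonzero $(m-1)\times(m-1)$ block of $D_\sigma$.

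This block is left orthogonally invariant. Its Gram matrix is Wishart with $m$ degrees of freedom, whereas under $\mathbb P'$ it has $m-1$. The ratio of the two Wishart densities is proportional to $\Delta_\sigma$. Thus
$$\mathbb E[Y\mid\xi]=\mathbb E'[YW],\qquad W=\Delta_\sigma/\mathbb E'\Delta_\sigma.$$
By (5.5) with $m-1$ in place of $m$, and $\mathbb E'\Delta_\sigma\ge(\mathbb E'\Delta_\sigma^2)^{3/2}(\mathbb E'\Delta_\sigma^4)^{-1/2}$, every fixed moment of $W$ is polynomially bounded in $m$. Hölder's inequality gives
$$\mathbb E[Y\mid\xi]\le m^{O_p(1)}\,3^{N/p}\,(\mathbb E'Y)^{1-1/p}$$
for every fixed $p>1$. It therefore suffices to prove both bounds under $\mathbb E'$.

*Step 2: an exact formula.* Let $\sigma'$ have support $S'$, $|S'|=m$. Regard $\sigma'$ and $\xi'=\xi_{S'}$ as vectors in $\mathbb R^m$, and suppose that they span a parallelogram of area $J>0$. We claim that
$$\mathbb P'(\sigma'\text{ is a facet})=\frac J\pi\int_0^\infty\!\!\int_{\mathbb R}e^{-\|\zeta\sigma'-\tau\xi'\|^2/2}\prod_{j\notin S'}\frac{q(\zeta-\tau\xi_j)+q(\zeta+\tau\xi_j)}2\,d\tau\,d\zeta.\tag{5.6}$$

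Write the hyperplane through the points of $\sigma'$ as $\langle(t,w),\cdot\rangle=1$, where $(t,w)\in\mathbb R\times\mathbb R^{m-1}$. Then $t\xi'+Mw=\sigma'$ for a standard Gaussian $m\times(m-1)$ matrix $M$. The normal direction $n$ to the range of $M$ is uniform. So $t=\langle n,\sigma'\rangle/\langle n,\xi'\rangle$ has the Cauchy density $J/(\pi\|\sigma'-t\xi'\|^2)$.

Given $n$, the law of $M$ is invariant under rotations of $n^\perp$, and its singular values are independent of $n$. Hence $\|\sigma'-t\xi'\|/\|w\|$ is independent of $t$ and has the law of $((M^\top M)^{-1}_{11})^{-1/2}$, which is $\chi_2$.

It follows that $(\zeta,\tau)=(1,t)/\|w\|$ has density $(J/\pi)e^{-\|\zeta\sigma'-\tau\xi'\|^2/2}$ on $\{\zeta>0\}$. Given $(t,w)$, each $j\notin S'$ imposes the constraint $|\tau\xi_j+Z_j|\le\zeta$, with independent standard normal $Z_j$. This proves (5.6).

The region $\|\zeta\sigma'-\tau\xi'\|>m$ contributes at most $e^{-m^2/2}$ to (5.6). This is negligible even after summation over $\sigma'$, so we discard it.

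*Step 3: proof of (i).* Let $S'=S$ and $\sigma'\ne\pm\sigma$. Then $0<J\le mh_\sigma$. Put $x=\tau h_\sigma$, so that $J\,d\tau\le m\,dx$. On the remaining region $|\zeta\pm x|\le m$, a set of polynomial area. Each factor of the product in (5.6) is at most $q(\zeta)$. The integrands therefore sum over $\sigma'$ to at most
$$\big(e^{-(\zeta-x)^2/2}+e^{-(\zeta+x)^2/2}\big)^m\,q(\zeta)^{N-m}.$$
The bracket equals $2e^{-(\zeta^2+x^2)/2}\cosh(\zeta x)$. For $\zeta\le1$ it is at most $2e^{-\zeta^2/2}$, and the sum is at most $e^{(\mu+o(1))m}$.

For $\zeta>1$, dividing $(\zeta,x)$ by $\zeta$ increases the bracket. It is thus at most $2e^{-1/2}<\sqrt2\le e^{\psi/2}$. Since $\max\{\mu,\psi/2\}=\psi-\rho$, part (i) follows.

*Step 4: proof of (ii).* By Step 3 we may assume $S'\ne S$. By regularity, two entries of $\xi'$ have moduli at least $m^{-3}$ apart, and all entries have modulus at most $m$. Hence $0<J\le m^2$. On the remaining region, $\big|\zeta-|\tau||\xi_j|\big|\le m$ for all $j\in S'$. This forces $|\tau|\le2m^4$ and $\zeta\le3m^5$.

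For fixed $(\zeta,\tau)$, the sum of the integrands over all $\sigma'$ is the coefficient of $z^m$ in
$$\prod_{j=1}^N\sum_\pm\Big(\tfrac12q(\zeta\pm\tau\xi_j)+z\sqrt{2\pi}\,\varphi(\zeta\pm\tau\xi_j)\Big).$$
This polynomial has nonnegative coefficients. At $z=1/(\sqrt{2\pi}h_*)$, each factor is an average of two values of $Q$. By (5.2), the coefficient is at most
$$(\sqrt{2\pi}h_*)^m(\max Q)^N=e^{(\psi+o(1))m}.$$
Integrating over a rectangle of polynomial area completes the proof. $\square$

### 5.3 Proof of Theorem 3.5

The upper bound follows from (5.4) and Markov's inequality.

For the lower bound, let $X$ count the regular facets with $\Delta_\sigma^2\ge m!/2$. Condition on $\sigma$ being a facet of a given height in $[h_*,h_*+1/m]$. The $|\xi_j|$, $j\notin S$, are then independent with bounded densities, so $\sigma$ is regular with probability $1-O(1/m)$. Independently, $\Delta_\sigma^2\ge m!/2$ has probability at least $m^{-O(1)}$, by (5.5) and the Paley–Zygmund inequality. Hence $\mathbb EX\ge e^{(\psi-o(1))m}$. By Lemma 5.2(ii),
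$$\mathbb EX^2\le\sum_\sigma\mathbb E\big[f\,\mathbf 1_{\{\sigma\text{ a regular facet}\}}\big]\le e^{(2\psi+o(1))m}.$$
By Paley–Zygmund again, $\mathcal A=\{X\ge\frac12\mathbb EX\}\cap\mathcal E$ has probability at least $e^{-o(m)}$. On $\mathcal A$,
$$\operatorname{vol}P=\frac1{m!}\sum_{\sigma\text{ a facet}}|\det G_\sigma|\ge\frac{e^{(\psi-o(1))m}}{\sqrt{m!}}.\tag{5.7}$$

We now use the fact that the volume, unlike $f$, is a locally Lipschitz function of $G$. Let $G$ be in general position with inradius at least $r/2$, and let $\Phi_0$ be its basis pursuit map. For a matrix $E$ and small $t$, the map $y\mapsto y+tE\Phi_0(y)$ carries $P(G)$ bijectively onto $P(G+tE)$. The mean of $\Phi_0$ over the facet $\sigma$ is $\sigma/m$. The divergence theorem and the identity $\sum_\sigma h_\sigma\operatorname{area}(\sigma)=m\operatorname{vol}P$ give
$$\Big|\frac d{dt}\operatorname{vol}P(G+tE)\Big|_{t=0}=\Big|\sum_\sigma\operatorname{area}(\sigma)\frac{\langle u_\sigma,E\sigma\rangle}m\Big|\le\frac{2\sqrt m}r\|E\|_F\operatorname{vol}P.$$

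Fix $0<\delta<c_0/2$. Every matrix within Frobenius distance $\delta\sqrt m$ of a point of $\mathcal A$ has inradius at least $r/2$. On such a ball, $\log\operatorname{vol}P$ is therefore $(2\sqrt m/r)$-Lipschitz.

Gaussian concentration, in the form $\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(G,\mathcal A)\ge t)\le e^{-t^2/4}$ [14], shows that whp $G$ lies in such a ball. Thus whp (5.7) holds with an extra factor $e^{-2\delta m/r}$.

Finally, (5.5) with $p$ large and a union bound show that whp $\Delta_\sigma\le e^{\delta m}\sqrt{m!}$ for all $\sigma$. On $\mathcal E$ we also have $h_\sigma\le C_0\sqrt m$. Comparing with the sum in (5.7) gives $f\ge e^{(\psi-\delta-2\delta/r-o(1))m}$ whp. Since $\delta$ can be arbitrarily small, the theorem follows. $\square$

### 5.4 A covering lemma

Let $(E_i)_{i\in I}$ be a finite nonempty family of two-dimensional subspaces of $\mathbb R^m$, with orthogonal projections $\Pi_i$. Let $T_i\subset E_i$ be sets of a common area $a>0$. For $b\sim\mathcal N(0,I_m)$, put $\mathcal B_i=\{\Pi_ib\in T_i\}$. Write
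$$\theta_{ij}=\min\{\operatorname{dist}(e,E_j):e\in E_i,\ \|e\|=1\}$$
for the sine of the smallest principal angle between $E_i$ and $E_j$. The covariance of $(\Pi_ib,\Pi_jb)\in E_i\times E_j$ has determinant at least $\theta_{ij}^4$. Hence
$$w_{ij}:=a^{-2}\,\mathbb P(\mathcal B_i\cap\mathcal B_j)\le\min\{\theta_{ij}^{-2},a^{-1}\}.\tag{5.8}$$

The next lemma requires only that most angles be bounded below. We first condition on a few directions to decorrelate the events, in the spirit of pinning arguments [16, 18].

**Lemma 5.3.** *Fix $H,c>0$ and $\gamma\in(0,1)$. Suppose that every $T_i$ lies in the ball of radius $H$ about $0$, and that*
$$\sum_{i,j:\ \theta_{ij}\le\gamma}(1+w_{ij})\le e^{-cm}|I|^2.\tag{5.9}$$
*Then $\mathbb P(\bigcup_i\mathcal B_i)\to1$ as $m\to\infty$, uniformly over such families.*

*Proof.* The matrix $\Gamma=|I|^{-1}\sum_i\Pi_i$ has trace 2. Let $V$ be spanned by its eigenvectors with eigenvalue above $m^{-1/2}$, so that $\dim V\le2\sqrt m$. Let $\Pi^\perp$ be the projection onto $V^\perp$.

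Call $i$ *flat* if some unit vector $e_i\in E_i$ has $\|\Pi^\perp e_i\|\le\gamma/3$. Partition the unit ball of $V$ into $e^{o(m)}$ cells of diameter at most $\gamma/3$. If two such vectors $e_i,e_j$ project into the same cell, then $\theta_{ij}\le\gamma$. By Cauchy–Schwarz and (5.9), the squared number of flat indices is at most $e^{-cm+o(m)}|I|^2$. So at most $|I|/4$ indices are flat when $m$ is large.

Choose isometries $U_i:\mathbb R^2\to E_i$, and let $b_V$ be the projection of $b$ onto $V$. Given $b_V$, the vectors $U_i^\top b$ are jointly Gaussian, with means $U_i^\top b_V$ and covariances $K_{ij}=U_i^\top\Pi^\perp U_j$. If $i$ is not flat, the spectrum of $K_{ii}$ lies in $[\gamma^2/9,1]$.

Fix $M>0$, and let $I_1$ be the set of non-flat $i$ with $\|U_i^\top b_V\|\le M$. Since $\mathbb E\|U_i^\top b_V\|^2\le2$, Markov's inequality gives $\mathbb P(|I_1|<|I|/2)\le8/M^2$. For $i\in I_1$ we have $p_i:=\mathbb P(\mathcal B_i\mid b_V)\ge c_1a$, where $c_1=c_1(H,M,\gamma)>0$. Put $p_{ij}=\mathbb P(\mathcal B_i\cap\mathcal B_j\mid b_V)$ and
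$$Y=\frac1{|I|}\sum_{i\in I_1}\Big(\frac{\mathbf 1_{\mathcal B_i}}{p_i}-1\Big),\qquad\text{so that}\qquad
\mathbb EY^2=\frac1{|I|^2}\sum_{i,j}\mathbb E\Big[\mathbf 1_{\{i,j\in I_1\}}\Big(\frac{p_{ij}}{p_ip_j}-1\Big)\Big].$$

Suppose that $i,j\in I_1$ and $\|K_{ij}\|_F\le m^{-1/8}$. Then the conditional joint density on $T_i\times T_j$ is $1+o(1)$ times the product of its marginals. This is uniform, because the arguments, the means and the inverses of $K_{ii},K_{jj}$ are bounded. Such pairs contribute $o(1)$ to $\mathbb EY^2$.

The average of $\|K_{ij}\|_F^2$ over all pairs is $\operatorname{tr}\big((\Pi^\perp\Gamma)^2\big)\le2m^{-1/2}$. The other pairs therefore form a fraction at most $2m^{-1/4}$. The term of each is at most $c_1^{-2}w_{ij}$. By (5.8) and (5.9), together they contribute at most $c_1^{-2}(2m^{-1/4}\gamma^{-2}+e^{-cm})$.

Thus $\mathbb EY^2\to0$. If no $\mathcal B_i$ occurs and $|I_1|\ge|I|/2$, then $Y\le-1/2$. The probability that no $\mathcal B_i$ occurs is therefore at most $8/M^2+o(1)$, and $M$ is arbitrary. $\square$

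### 5.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* We have $\Lambda(A)=\sqrt m\,\Lambda(G)$, and on $\mathcal E$ the ratio $R_0/r$ in Lemma 5.1 is $O(\sqrt m)$. It suffices to prove that $m^{-1}\log\Lambda(G)\to\rho$ in probability.

**Upper bound.** If a matrix with at most $m$ columns has $s_{\min}\le t$, then some column is within $t\sqrt m$ of the span of the others. This distance has law $\chi_1$ for $G_\sigma$ and $\chi_2$ for $D_\sigma$. Hence
$$\mathbb P(s_{\min}(G_\sigma)\le t)\le m^{3/2}t,\qquad\mathbb P(s_{\min}(D_\sigma)\le t)\le m^2t^2.$$
The first event depends only on the support. A union bound over the $\binom Nm$ supports gives $\Lambda(G)\le e^{(\beta+\varepsilon)m}$ whp, as in [21].

Now suppose that $\mathcal E$ holds, $\sigma$ is a facet, and $\|G_\sigma v\|\le t\le1$ for a unit vector $v$. Then $h_\sigma|\langle\mathbf 1,v\rangle|=|\langle u_\sigma,G_\sigma v\rangle|\le t$, so $v$ is within $t/(r\sqrt m)$ of $\mathbf 1^\perp$. For large $m$ it follows that $s_{\min}(D_\sigma)\le2(1+C_0/r)t$.

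By (5.3), the expected number of facets satisfying this last inequality is $O(m^2t^2)\,\mathbb Ef$. By (5.4), $\Lambda(G)\le e^{(\psi/2+\varepsilon)m}$ whp.

**Lower bound.** Write $G=[G',b]$, where $b$ is the last column, and let $P'$ be the polytope of $G'$. All previous results apply to $G'$. In particular we may assume $\mathcal E$ for $G'$. Fix $0<\varepsilon<\rho/7$ and set
$$t=e^{-(\rho-7\varepsilon)m},\qquad\delta=e^{-2\varepsilon m},\qquad K=e^{(\psi-\rho+2\varepsilon)m}.$$
We show that whp $b$ creates a facet with least singular value at most $t$.

*Step 1: many good facets.* Let $I$ be the set of facets $\sigma$ of $P'$ such that

- (a) $|\langle u_\sigma,g_j\rangle|\le h_\sigma-\delta$ for all $j<N$ outside $\operatorname{supp}\sigma$, and
- (b) $k_\sigma\le K$.

A facet violating (a) at $j$ remains a facet when column $j$ is deleted. Given the other columns, the event $h_\sigma-\delta<|\langle u_\sigma,g_j\rangle|\le h_\sigma$ has probability at most $\delta$. By (5.4), the expected number of facets violating (a) is at most $e^{(\psi-2\varepsilon+o(1))m}$. Lemma 5.2(i) and Markov's inequality give the same bound for (b). By Theorem 3.5, whp
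$$|I|\ge e^{(\psi-\varepsilon)m}.$$

*Step 2: the targets.* For $\sigma\in I$, delete the vertex of largest index to obtain a ridge $R_\sigma$, which is a signed set of size $m-1$. Let $E_\sigma$ be the plane orthogonal to all differences of its points. These points project to a single point $p\in E_\sigma$. The norm of $p$ is at most that of their centroid, so $\|p\|\le2C_0$.

The ridge lies in exactly one other facet, with normal $u^*$ and additional vertex $v$. Both $u=u_\sigma$ and $u^*$ belong to $E_\sigma$, and $\langle u^*,v-p\rangle=0$. Also $\langle u,v-p\rangle\le-\delta$. This follows from (a), unless $v$ is the negative of the deleted vertex, in which case the value is $-2h_\sigma$.

Since $\|v-p\|\le m$ for large $m$, the angle between $u$ and $u^*$ is at least $\delta/m$. This angle is the opening of the sector
$$\{x\in E_\sigma:\ \langle u,x-p\rangle>0>\langle u^*,x-p\rangle\}.$$
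Choose a subset $T_\sigma$ of this sector, within distance $t$ of $p$, of area $a=\delta t^2/(2m)$.

Suppose that $b$ projects into $T_\sigma$. Some convex combination $\bar u$ of $u$ and $u^*$ satisfies $\langle\bar u,b\rangle=\langle\bar u,p\rangle>0$. The hyperplane through $p$ normal to $\bar u$ then supports $P=\operatorname{conv}(P',\pm b)$ and contains $R_\sigma$ and $b$. So these $m$ points form a facet of $P$. Moreover, $b$ is within distance $t$ of the affine hull of $R_\sigma$, whence $\Lambda(G)\ge1/t$.

It remains to verify (5.9) whp for the family $(E_\sigma,T_\sigma)_{\sigma\in I}$, which depends only on $G'$.

*Step 3: angles.* For signed sets $R,R'$ of size $m-1$, let $j=|\operatorname{supp}R'\setminus\operatorname{supp}R|$. Let $\theta$ be the sine of the smallest principal angle between the corresponding planes. We claim that, for a constant $C_1$, whp
$$\theta>e^{-C_1m/j}\quad\text{for all }R,R'\text{ with }j\ge\sqrt m.\tag{5.10}$$

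Condition on the columns in $R$. For $\vartheta<1$, take a $\vartheta$-net of the unit circle of its plane, with at most $7/\vartheta$ points. Let $x_1,\dots,x_j$ be the points of $R'$ with indices outside $R$. Every vector in the plane of $R'$ has equal inner products with all the $x_i$.

So if $\mathcal E$ holds and $\theta\le\vartheta$, then for some net point $e$ the vector $(\langle e,x_i\rangle)_{i\le j}$ is within $2C_0\vartheta\sqrt m$ of the line $\mathbb R\mathbf 1$. For fixed $e$ this vector is standard Gaussian. Therefore
$$\mathbb P(\mathcal E,\ \theta\le\vartheta)\le\frac7\vartheta\Big(C\vartheta\sqrt{m/j}\Big)^{j-1}\le e^{C'm}\vartheta^{\,j-2}.$$
Take $\vartheta=e^{-C_1m/j}$ with $C_1$ large. A union bound over at most $9^N$ pairs proves (5.10).

*Step 4: close pairs.* Choose $\kappa>0$ so small that, for each support $S$ of size $m$, at most $e^{\varepsilon m}$ supports $S'$ of size $m$ satisfy $|S'\setminus S|\le\kappa m+1$. Put $\gamma=e^{-C_1/\kappa}$.

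Fix $\sigma\in I$, and consider the $\sigma'\in I$ with $\theta_{\sigma\sigma'}\le\gamma$. By (5.10), the ridges $R_\sigma,R_{\sigma'}$ have $j\le\kappa m$. By (b), there are at most $Ke^{\varepsilon m}$ such $\sigma'$. They fall into three classes.

1. *$j\ge\sqrt m$.* By (5.8) and (5.10), $w_{\sigma\sigma'}\le e^{2C_1\sqrt m}$.

2. *$j<\sqrt m$, and the two ridges agree in sign at one common index and disagree at another.* Then $R_\sigma$ has points $x,\tilde x$ such that $x,-\tilde x$ are points of $R_{\sigma'}$. The vector $x-\tilde x$ is orthogonal to $E_\sigma$, while $\langle u_{\sigma'},x-\tilde x\rangle\ge2r$. Hence $\operatorname{dist}(u_{\sigma'},E_\sigma)\ge r/(C_0\sqrt m)$. This distance is the standard deviation of $\langle u_{\sigma'},b\rangle$ given $\Pi_\sigma b$. The event $\mathcal B_{\sigma'}$ confines that variable to an interval of length $2t$. So $w_{\sigma\sigma'}\le C\sqrt m\,t/a=e^{o(m)}/(\delta t)$.

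3. *$j<\sqrt m$, and the signs agree at all common indices or disagree at all of them.* There are only $N^{O(\sqrt m)}=e^{o(m)}$ such $\sigma'$. For each, $w_{\sigma\sigma'}\le1/a=2m/(\delta t^2)$.

Using $2\rho\le\psi$, we conclude that
$$\sum_{\sigma':\,\theta_{\sigma\sigma'}\le\gamma}(1+w_{\sigma\sigma'})\le e^{o(m)}\Big(\frac{Ke^{\varepsilon m}}{\delta t}+\frac1{\delta t^2}\Big)\le e^{(\psi-2\varepsilon+o(1))m}\le e^{-\varepsilon m/2}|I|.$$
Summing over $\sigma$ gives (5.9). Apply Lemma 5.3 conditionally on $G'$, with $H=2C_0+1$ and $c=\varepsilon/2$. By Step 2, whp $\Lambda(G)\ge e^{(\rho-7\varepsilon)m}$. $\square$

*Proof of Corollary 3.2.* Let the facet $\sigma$ attain $\Lambda(A)$, and let $v$ be a unit vector supported in $\operatorname{supp}\sigma$ with $\|Av\|=1/\Lambda(A)$. Let $x$ retain the entries of $v$ with $\sigma_jv_j>0$, and put $x'=x-v$. These vectors have disjoint supports and conform to $\sigma$, so (i) follows from (5.1) and Theorem 3.1.

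For (ii), take any unit vector $x_0$ that conforms to $\sigma$ and has $s$ nonzero entries. For (iii), note that $\|x\|,\|x'\|\le1$, and hence $\|\Psi(Ax)-\Psi(Ax')\|\ge1/2$. $\square$

### 5.6 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Write $|\cdot|_1$ for the weighted norm. All vectors supported in a set $T$ are uniquely recovered if and only if $|v_T|_1<|v_{T^c}|_1$ for all nonzero $v\in\ker A$ ([9, Thm. 4.4], after rescaling the columns). This fails for $T=\{1,\dots,N\}$. Let $T$ be a smallest set for which it fails, so that $|T|\ge s+1$.

Let $v$ minimize $|v_{T^c}|_1$ over the kernel vectors with $|v_T|_1=1$, and call the minimum $\kappa\le1$. By minimality of $T$, no entry of $v$ in $T$ vanishes.

Put $x'=-v_{T^c}$. If $Az=Ax'$, then $v_T-z\in\ker A$, so
$$|z_{T^c}|_1\ge\kappa|v_T-z_T|_1\ge\kappa-|z_T|_1.$$
Thus $|z|_1\ge\kappa=|x'|_1$, and $x'\in\Phi(Ax')$.

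Obtain $x$ from $v_T$ by deleting an entry $v_i$, $i\in T$, of least modulus. Then $\Phi(Ax)=\{x\}$ by minimality of $T$. Finally, $A(x'-x)=v_ia_i\ne0$ and $\|x-x'\|\ge\|x\|\ge\sqrt s\,|v_i|$. $\square$

*Proof of Proposition 4.2.* We first check that every nonnegative $x$ with support $T$, $|T|\le K$, is uniquely recovered. Suppose that $Az=Ax$ and $\|z\|_1\le\|x\|_1$. The zero frequency gives $\sum_kz_k=\|x\|_1$, so $z\ge0$.

Pair $z-x$ with $k\mapsto\prod_{l\in T}(1-\cos(2\pi(k-l)/N))$. This nonnegative trigonometric polynomial has degree at most $K$ and vanishes exactly on $T$. Hence $\operatorname{supp}z\subset T$, and a Vandermonde argument gives $z=x$.

Now put $\ell=|\Omega'|$, $d=K-1-2\ell\ge K/2$ and $\zeta_\omega=e^{-2\pi i\omega/N}$. Let $v$ be the coefficient vector of the real monic polynomial
$$(\zeta-1)^d\prod_{\omega\in\Omega'}(\zeta-\zeta_\omega)(\zeta-\overline{\zeta_\omega}).$$
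Then $v$ is $K$-sparse and $\|v\|\ge1$. The polynomial vanishes at $\zeta_\omega$ for $\omega\in\Omega'$, and $|\zeta_\omega-1|\le2\pi K/N$ for $|\omega|\le K$. Therefore
$$\|Av\|\le4^\ell(2\pi K/N)^d\le(9K/N)^{K/2}.$$
The positive and negative parts of $v$ are both uniquely recovered, which proves the claim. $\square$

## References

[1] A. Berk, S. Brugiapaglia, and T. Hoheisel. LASSO reloaded: a variational analysis perspective with applications to compressed sensing. arXiv:2205.06872, 2022.

[2] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. arXiv:2009.09907, 2020.

[3] M. Z. Darestani, A. S. Chaudhari, and R. Heckel. Measuring robustness in deep learning based compressive sensing. arXiv:2102.06103, 2021.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In [8], pages 317–366.

[5] P. del Aguila Pla, S. Neumayer, and M. Unser. Stability of image-reconstruction algorithms. arXiv:2206.07128, 2022.

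[6] D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22(1):1–53, 2009.

[7] D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA*, 102(27):9446–9451, 2005.

[8] W. B. Johnson and J. Lindenstrauss, editors. *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

[9] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] A. M. Frieze. On the independence number of random graphs. *Discrete Math.*, 81(2):171–175, 1990.

[11] N. M. Gottschling, V. Antun, B. Adcock, and A. C. Hansen. The troublesome kernel: why deep learning for inverse problems is typically unstable. arXiv:2001.01258v1, 2020.

[12] B. Leroux and L. Rademacher. Estranged facets and $k$-facets of Gaussian random point sets. arXiv:2307.00687, 2023.

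[13] Y. Lonke. On random sections of the cube. arXiv:math/9812123, 1998.

[14] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1(2):188–197, 1991.

[15] K. Meng, P. Wu, and X. Yang. Lipschitz continuity of solution multifunctions of extended $\ell_1$ regularization problems. arXiv:2406.16053, 2024.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommun.*, 19(4):385–403, 2008.

[17] V. I. Morgenshtern and E. J. Candès. Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci.*, 9(1):412–444, 2016.

[18] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. ACM–SIAM Symp. on Discrete Algorithms*, 2012.

[19] L. Rademacher and C. Shu. The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes. *Math. Stat. Learn.*, 5(3/4):273–310, 2022.

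[20] A. Sepehri and N. Harris. The accessible lasso models. arXiv:1501.02559, 2015.

[21] Y. Shmalo. Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249, 2026.

[22] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 10(1):1–13, 2010.
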